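# Span-Optimal Regret with Critic-Free Policy Gradient in Low-Rank Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy gradient with general parametrization along a single trajectory of an average reward Markov Decision Process (MDP). Existing $\tilde{\mathcal O}(\sqrt T)$ regret bounds multiply $\sqrt T$ by powers of a mixing or hitting time. We give a critic-free algorithm whose regret, above the usual approximation term, is $\tilde{\mathcal O}(\Gamma\sqrt{HT}+\Gamma^2\tau)$. Here $H$ is the span of the optimal bias and $\tau$ is a mixing time. The factor $\Gamma$ is polynomial in the constants of the policy class and in the rank of the transition kernel. The algorithm is given no features, feature class or value function class, and the bound does not depend on the numbers of states and actions. For fixed $\Gamma$ we prove that both terms are necessary, so the minimax regret is $\tilde\Theta(\min\{T,\sqrt{HT}+\tau\})$. We also prove that without a bound on the rank, the mixing time must enter the leading term.

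## 1 INTRODUCTION

In average reward Reinforcement Learning (RL), a learner acts on one uninterrupted trajectory and is compared with the best long-run reward rate. For tabular MDPs with $S$ states and $A$ actions, the minimax regret for large $T$ is $\tilde\Theta(\sqrt{HSAT})$, where $H$ bounds the span of the optimal bias (Jaksch et al., 2010; Zhang and Ji, 2019; Boone and Zhang, 2024). The only time scale in this rate belongs to the optimal policy, and it appears under a square root.

Large problems are usually approached by Policy Gradient (PG) over a parametrized class. Ganesh et al. (2025a) obtained the first $\tilde{\mathcal O}(\sqrt T)$ regret bound in that setting. Its leading coefficient contains $\sqrt A\,t_{\rm hit}t_{\rm mix}^2$, where the hitting time $t_{\rm hit}\ge S$ and the mixing time $t_{\rm mix}$ are maximized over the class. Later actor-critic methods remove some of these factors. They still multiply $\sqrt T$ by a worst-case time scale, and they add a critic error. This leaves the following question.

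> *Can a method that is given only a policy class attain the $\sqrt{HT}$ rate of tabular RL, and what must it then pay for slow mixing?*

We show that it can when the transition kernel has low rank, even if nothing is known about the factorization. The price of slow mixing is then one additive term, linear in the mixing time. Neither this term nor the dependence on the rank can be removed.

### 1.1 Related Works

| Result | Regret above approximation terms | Critic error |
|---|---|---|
| Bai et al. (2024) | $\mathrm{poly}(t_{\rm mix},t_{\rm hit})\,T^{3/4}$ | No |
| Ganesh et al. (2025a) | $\sqrt A\,t_{\rm hit}t_{\rm mix}^2\sqrt T$ | No |
| Ganesh et al. (2025b), pseudo-regret | $\mathrm{poly}(t_{\rm mix})\sqrt T$ | Yes |
| Ganesh and Aggarwal (2025) | $\mathrm{poly}(\text{hitting times})\sqrt T$ | Yes |
| **Theorem 1**, rank $m$ | $m^2\sqrt{HT}+m^4\tau$ | No |
| **Theorem 2**, lower bound | $m^{1/4}\sqrt{HT}+\tau$ | N/A |

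*Table 1: Regret with general parametrization. Logarithms and constants of the policy class, including its dimension, are omitted. In ergodic MDPs one can take $\tau=4t_{\rm mix}$ and $m\le S\le t_{\rm hit}$. Theorem 2 gives the range in which the lower bound holds.*

**Policy Gradient in Discounted MDPs:** Under gradient domination, variance-reduced PG has $\tilde{\mathcal O}(\epsilon^{-2})$ sample complexity (Fatkhullin et al., 2023). The dependence on the horizon is less well understood. Cesani et al. (2026) prove an upper bound of order $(1-\gamma)^{-4}\epsilon^{-2}$ trajectories and a lower bound of order $(1-\gamma)^{-2}\epsilon^{-2}$. Corollary 2 attains the latter order when the rank is bounded.

**Conditions for Global Optimality:** Most results in Table 1 assume Fisher non-degeneracy and a small transferred approximation error at every parameter. Naskar et al. (2026) showed that every policy in the class is then already optimal up to the approximation term. We therefore use a weaker condition. It covers these assumptions when they hold only on a superlevel set, and it covers softmax policies with a log barrier (Agarwal et al., 2021).

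**Low-Rank MDPs:** Average reward algorithms for linear MDPs use known features (Wei et al., 2021). With only a policy class and no landscape condition, Sekhari et al. (2021) show that episodic learning costs a power of the horizon whose exponent grows with the rank.

**Smoothness and Perturbation Bounds:** The smoothness constants of Kumar et al. (2024) and Ganesh et al. (2025a) grow with the mixing time. The entrywise perturbation bound of O'Cinneide (1993) avoids mixing but grows with the number of states; see also Thiede et al. (2015). Lemma 1 below is the rank form of such a bound that our analysis needs. Curvature that shrinks near the optimum was used for tabular softmax policies by Mei et al. (2021).

### 1.2 Technical Novelty and Contributions

**Difference from Earlier Analyses:** Mixing enters the usual analysis through the smoothness constant, through the variance of the score-function estimator, and through the fluctuation of cumulative rewards. All three must be controlled to free the leading term.

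**Technical Novelty:**

- **Regularity relative to the gap.** Under multiplicative changes of the policy, the $k$th Taylor coefficient of the average reward is at most $(2m)^k$ times the current suboptimality gap.
- **Gradients from reward averages.** This expansion lets us estimate gradients by high-order finite differences, with a radius that depends on neither the mixing time nor the target accuracy. Each probing policy has a gap at most $4/3$ times the current one. The difference scheme is classical (Kiefer and Wolfowitz, 1952; Fabian, 1967), and Vemula et al. (2019) discuss its trade of horizon for dimension.
- **Separation of the two time scales.** The reward sum of a policy with gap $\delta$ has effective variance $\mathcal O(H+\tau\delta)$ per step. We prove this by applying a total-variance argument, in the spirit of Azar et al. (2013), separately to the optimal bias and to the difference of the two biases.

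**Key Contributions:**

- We prove a regret bound whose leading term has the optimal dependence on $H$ and $T$ and contains no mixing time (Theorem 1).
- We give a variant that needs no knowledge of any time scale, and a variant with restarts that needs no mixing assumption (Corollaries 1 and 2).
- We prove lower bounds that match in $H$, $\tau$ and $T$, and that show a polynomial dependence on the rank to be unavoidable (Theorem 2).

## 2 SETUP

The MDP has finite state and action sets $\mathcal S,\mathcal A$, rewards $r(s,a)\in[0,1]$, an unknown kernel $P$ and an initial distribution $\rho$. For a policy $\pi$ and $\gamma\in(0,1)$, define
$$d^\pi_{\gamma,\rho}=(1-\gamma)\sum_{t\ge0}\gamma^t\rho^\top(P^\pi)^t,\qquad \nu^\pi_{\gamma,\rho}(s,a)=d^\pi_{\gamma,\rho}(s)\pi(a|s).$$
For $\gamma=1$ these denote the limits as $\gamma\uparrow1$, which are the long-run visit frequencies. The average reward is $J^\pi=\langle\nu^\pi_{1,\rho},r\rangle$. We consider a class $\{\pi_\theta:\theta\in\mathbb R^d\}$ and write $J(\theta)=J^{\pi_\theta}$ and $\mathrm{sp}(f)=\max f-\min f$.

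**Assumption 1.**

(a) There are $J^*$ and $h^*$ with $J^*+h^*(s)=\max_a\{r(s,a)+Ph^*(s,a)\}$ for all $s$, and $\mathrm{sp}(h^*)\le H$, where $H\ge1$.

(b) For some $\tau\ge2$ and $\gamma=1-1/\tau$, we have $\|d^{\pi_\theta}_{\gamma,s}-d^{\pi_\theta}_{\gamma,s'}\|_{\rm TV}\le1/2$ for all $\theta$ and all starting states $s,s'$.

Part (a) holds in every weakly communicating MDP. Part (b) allows periodicity and transient states. If the class has mixing time $t_{\rm mix}$, it holds with $\tau=4t_{\rm mix}$, because the distance is at most $\tau^{-1}\sum_t2^{-\lfloor t/t_{\rm mix}\rfloor}$.

Let $\Delta(s,a)=J^*+h^*(s)-r(s,a)-Ph^*(s,a)\ge0$. Since $\nu^\pi_{1,\rho}$ is stationary, the gap of $\pi$ satisfies
$$\delta(\pi):=J^*-J^\pi=\langle\nu^\pi_{1,\rho},\Delta\rangle.\tag{1}$$
We write $\delta(\theta)=\delta(\pi_\theta)$ and $r_t=r(s_t,a_t)$. The regret is $\mathrm{Reg}_T=\sum_{t<T}(J^*-r_t)$.

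**Definition 1.** View $P$ as an $SA\times S$ matrix. It has *effective rank at most $m$* if one of the following holds:

1. $\mathrm{rank}(P)\le m$.
2. $P_0\le P\le\kappa P_0$ entrywise, for a nonnegative matrix $P_0$ and a number $\kappa\ge1$ with $2\kappa\,\mathrm{rank}(P_0)\le m$.

Throughout, $m$ is such a bound. Every MDP admits $m=S$. A linear MDP admits its feature dimension, however many states it has.

We also use the restart kernel
$$P_\gamma=P\big(\gamma I+(1-\gamma)\mathbf 1\rho^\top\big).\tag{2}$$
It is $P$ times a nonnegative matrix, so its effective rank is at most $m$. For $\gamma<1$, the unique stationary distribution of $P_\gamma^\pi$ is $d^\pi_{\gamma,\rho}$.

## 3 PROPOSED ALGORITHM

The algorithm uses constants $G,B,\chi$ and a regularizer $R$, all introduced in Section 4. The choice $R\equiv0$ is allowed. A *run* executes one policy for a prescribed number of steps, starting wherever the previous run ended.

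**Gradient Estimation:** For $1\le i\le d$ and $j\in\{\pm1,\dots,\pm p\}$, define the probe
$$\pi_{\theta,i,j}=\pi_\theta\Big(1+\frac{j}{8mGp}\,\partial_i\log\pi_\theta\Big).$$
This is a policy, because the score has mean zero and is bounded by $G$. It need not belong to the class. Let $\hat J_{i,j}$ be the mean reward in a run of this probe, and set
$$\hat g_i=8mGp\sum_{j=1}^p\alpha_j\big(\hat J_{i,j}-\hat J_{i,-j}\big),\qquad \alpha_j=\frac{(-1)^{j+1}(p!)^2}{j\,(p-j)!\,(p+j)!}.\tag{3}$$
These are the standard central difference weights. They differentiate polynomials of degree at most $2p$ exactly, and $|\alpha_j|\le1$.

**Policy Update:** A scale $\lambda$ sets both the run length $n(\lambda)$ and the weight of the regularizer. The algorithm takes a normalized step when the regularized gradient is large, and otherwise halves $\lambda$. It also stores an incumbent $\underline\theta$ with a conservative value $\underline J$. Falling back on the incumbent makes it unnecessary to know the approximation error.

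**Algorithm 1: Policy Gradient with Multiplicative Probes**

1. Set $\theta=\theta_0$, $\lambda=1$ and $(\underline\theta,\underline J)=(\theta_0,0)$.
2. Repeat the following epoch until time $T$.
   - Run $\pi_\theta$ and each of the $2pd$ probes for $n(\lambda)$ steps. Let $\hat J_0$ be the mean reward of $\pi_\theta$, and compute $\hat g$ by (3).
   - If $\hat J_0-\lambda>\underline J$, set $(\underline\theta,\underline J)\leftarrow(\theta,\hat J_0-\lambda)$.
   - Let $e=\hat g-\lambda\nabla R(\theta)$. If $\|e\|>3\lambda/(4\chi)$, set $\theta\leftarrow\theta+\eta e/\|e\|$. Otherwise set $\lambda\leftarrow\lambda/2$.
3. *Safeguard.* Let $\underline J_t$ be the value of $\underline J$ at step $t$. As soon as the running sum $\sum_t(\underline J_t-r_t)$ exceeds $2M\Sigma$, play $\pi_{\underline\theta}$ for all remaining steps.

For $T\ge4$, the parameters are
$$\begin{gathered}
L=10m^2G^2+2mB,\qquad \ell=\lceil\log_2T\rceil,\qquad M=4\ell,\qquad \eta=\frac1{6\chi LM},\\
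c_0=192\sqrt d\,mG\chi,\qquad p=\lceil\log_4(c_0M)\rceil,\qquad \beta=\frac1{c_0p^2},\\
n_0=\frac{80M\log(4T^2)}{\beta^2},\qquad n(\lambda)=\Big\lceil n_0\Big(\frac H{\lambda^2}+\frac\tau\lambda\Big)\Big\rceil,\\
K=25\chi^2LM^2,\qquad D=K(2pd+1)n_0,\qquad \Sigma=5\sqrt{DHT}+2D(\tau+H).
\end{gathered}$$

## 4 MAIN RESULTS

We need two conditions on the policy class.

**Assumption 2 (Regularity).** The support of $\pi_\theta(\cdot|s)$ does not depend on $\theta$. On this support, $\log\pi_\theta(a|s)$ is $C^2$ in $\theta$, with $\|\nabla\log\pi_\theta\|\le G$ and $\|\nabla^2\log\pi_\theta\|\le B$. We take $G\ge1$.

**Assumption 3 (Regularized gradient domination).** We are given $\chi\ge1$ and a $C^2$ function $R\ge0$ with $R(\theta_0)\le1$ and $\|\nabla^2R\|\le L$. For some unknown $\varepsilon_0\ge0$, all $\theta$ and all $\lambda\in(0,1]$,
$$\|\nabla J(\theta)-\lambda\nabla R(\theta)\|\le\lambda/\chi\quad\Longrightarrow\quad\delta(\theta)\le\varepsilon_0+\lambda.$$
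If $R\equiv0$, this is required only where $J(\theta)\ge J(\theta_0)$.

**Remark 1.** Suppose that at $\theta$ the Fisher matrix is at least $\mu I$ and the transferred compatible approximation error is at most $\epsilon_{\rm bias}$. The gradient domination lemma of Ganesh et al. (2025a) then gives $\delta(\theta)\le\sqrt{\epsilon_{\rm bias}}+(G/\mu)\|\nabla J(\theta)\|$. Hence their assumptions, imposed only on $\{J\ge J(\theta_0)\}$, imply Assumption 3 with $R\equiv0$, $\chi=\max\{1,G/\mu\}$ and $\varepsilon_0=\sqrt{\epsilon_{\rm bias}}$.

**Remark 2.** Assumption 3 also holds without any Fisher condition. Consider softmax mixtures of arbitrary base policies that are closed under policy improvement, and suppose that the distribution mismatch coefficient is at most $C$. Lemma 6 gives $\chi=Cd$ and $\varepsilon_0=0$. Tabular softmax policies are a special case.

Define
$$\Gamma=d\chi^2L=\mathcal O\big(d\chi^2(m^2G^2+mB)\big).$$
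The notation $\tilde{\mathcal O}$ hides powers of $\log(TdmG\chi)$.

**Theorem 1 (Regret bound).** Under Assumptions 1–3, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Reg}_T]\le\Big(1+\frac8{\log_2T}\Big)\varepsilon_0T+\tilde{\mathcal O}\big(\Gamma\sqrt{HT}+\Gamma^2\tau\big).$$
With probability at least $1-1/T$, the gap of the final incumbent is at most this bound divided by $T$.

In the setting of Remark 1, the factor $\sqrt A\,t_{\rm hit}t_{\rm mix}^2$ in the main term of Ganesh et al. (2025a) is thus replaced by $dm^2\sqrt H$.

**Corollary 1 (Unknown time scales).** Under the same assumptions, run Algorithm 1 with $1$ in place of $H$ and $\sqrt T/\Gamma$ in place of $\tau$. Then
$$\mathbb E[\mathrm{Reg}_T]\le(1+8/\log_2T)\,\varepsilon_0T+\tilde{\mathcal O}\big(\Gamma H\sqrt T+\Gamma^2\tau^2\big).$$

**Corollary 2 (Restarts).** Suppose the learner may redraw the state from $\rho$ after any step. Let Assumption 2 hold. Let Assumption 3 hold for the normalized discounted return $J_\gamma(\theta)=\langle\nu^{\pi_\theta}_{\gamma,\rho},r\rangle$ and its optimum over all policies.

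(a) For $\epsilon\in(0,1)$, a budget of $T=\tilde{\mathcal O}(\Gamma^2(1-\gamma)^{-1}\epsilon^{-2})$ transitions yields a policy with normalized gap at most $(1+8/\log_2T)\varepsilon_0+\epsilon$, with probability at least $1-1/T$. The expected number of trajectories is $\tilde{\mathcal O}(\Gamma^2\epsilon^{-2})$.

(b) If Assumption 1(a) holds and $1-\gamma=\Gamma/\sqrt{HT}<1$, the expected regret against $J^*$ is at most $(1+8/\log_2T)\varepsilon_0T+\tilde{\mathcal O}(\Gamma\sqrt{HT})$. No mixing assumption is needed.

The next theorem applies to every learner without restarts, including learners that leave the policy class.

**Theorem 2 (Lower bounds).** In each case below and for each learner, there is an instance that satisfies Assumptions 1–3 with $G=2$, $B=\chi=1$, $R\equiv0$ and $\varepsilon_0=0$, and has the stated rank and regret.

(a) Let $d\ge2$, $H\ge2$, $\tau\ge32d^34^d+2H$ and $T\ge d^48^dH$. The rank is at most $4d^24^d$, and $\mathbb E[\mathrm{Reg}_T]\ge\frac1{16}\sqrt{2^dHT}$.

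(b) Let $H\ge1$ and $\tau\ge2$. The rank is at most $2$, and $\mathbb E[\mathrm{Reg}_T]\ge\frac1{12}\min\{T,\tau\}$.

Fix $d\ge2$, $m\ge256$, $G\ge2$ and $B,\chi\ge1$, and let $\varepsilon_0=0$. Theorem 1, part (b), and part (a) with two parameters show that the minimax regret is
$$\tilde\Theta\big(\min\{T,\ \sqrt{HT}+\tau\}\big)$$
whenever $H\ge2$ and both $\tau$ and $T$ exceed a universal multiple of $H$.

Now let $d$ grow in part (a). The coefficient of $\sqrt{HT}$ is then $\tilde\Omega(m^{1/4})$, which is also $\tilde\Omega(\tau^{1/4})$ for bounded $H$, while $d$ is only logarithmic in $m$. So no learner has regret $\mathrm{poly}(d,\chi,G,B,\log T)\sqrt{HT}+\mathrm{poly}(\tau,\log T)$ on MDPs of unrestricted rank.

### 4.1 Regularity of the Average Reward without Mixing

Call $u:\mathcal S\times\mathcal A\to\mathbb R$ *$\pi$-centered* if $\sum_a\pi(a|s)u(s,a)=0$ for every $s$. The following result does not use Assumption 1.

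**Theorem 3.** Fix any $\rho$ and any $\gamma\in(0,1]$.

(a) For each policy $\pi$ there are $k$-linear maps $y_k$ from $\pi$-centered functions to functions on $\mathcal S\times\mathcal A$, of norm at most $(2m)^k$ in the supremum norm, such that
$$\nu^{\pi(1+u)}_{\gamma,\rho}=\nu^\pi_{\gamma,\rho}\cdot\Big(1+\sum_{k\ge1}y_k(u,\dots,u)\Big)$$
pointwise, for all $\pi$-centered $u$ with $\|u\|_\infty<1/(2m)$.

(b) Under Assumption 2, for every $c:\mathcal S\times\mathcal A\to[0,\infty)$, the function $F(\theta)=\langle\nu^{\pi_\theta}_{\gamma,\rho},c\rangle$ is $C^2$ and satisfies $\|\nabla F\|\le2mG\,F$ and $\|\nabla^2F\|\le L\,F$.

Taking $c=r$ shows that $J$ is exactly $L$-smooth, even in a multichain MDP. Under Assumption 1(a), taking $c=\Delta$ and using (1) gives
$$\|\nabla J(\theta)\|\le\sqrt L\,\delta(\theta),\qquad\|\nabla^2J(\theta)\|\le L\,\delta(\theta).\tag{4}$$

The order $m^2$ cannot be improved. Let actions $\pm1$ move a walk on $\{1,\dots,m\}$, which stays in place at a blocked end, and let $\pi_\theta(a)\propto e^{a\theta}$. With $X=2s-m-1$, the stationary law is proportional to $e^{\theta X}$. For $m\ge3$ and $r=X^2/(m-1)^2$, we get $J''(0)=\mathrm{Var}(X^2)/(m-1)^2=\Theta(m^2)$.

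## 5 CONCLUSION

For bounded rank and fixed policy-class constants, we determined up to logarithms how the regret of policy search depends on the optimal bias span, the mixing time and the horizon. The optimal rate is attained using reward averages alone.

We have not determined the optimal powers of $m$, $d$ and $\chi$. In particular, the exponent of $m$ in the leading term lies between $1/4$ and $2$, and earlier bounds can be smaller for rapidly mixing MDPs of high rank. The algorithm also needs upper bounds on $m$, $G$, $B$ and $\chi$.

## Appendix A: Proof Outline

The first lemma is the only place where the rank is used directly. It yields Theorem 3.

**Lemma 1.** Let $\gamma\in(0,1)$, and draw $(s,a)\sim\nu^\pi_{\gamma,\rho}$ and $s'\sim P_\gamma(\cdot|s,a)$. Let $u$ be $\pi$-centered with $\|u\|_\infty\le1$. On the support $\mathcal S_0$ of $d^\pi_{\gamma,\rho}$, the equations
$$g(x)=\mathbb E[g(s)+u(s,a)\mid s'=x],\qquad\mathbb E[g(s)]=0$$
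have a unique solution, and $\|g\|_\infty\le\mathrm{sp}(g)\le2(m-1)$.

The second lemma controls a single run.

**Lemma 2.** Let Assumption 1 hold. Let $\pi=\pi_\theta(1+u)$, where $u$ is $\pi_\theta$-centered and $\|u\|_\infty\le1/(8m)$.

(a) We have $\delta(\pi)\le\frac43\delta(\theta)$. The chain $P^\pi$ has a unique stationary distribution, and its bias satisfies $\mathrm{sp}(V^\pi)\le3\tau$.

(b) Fix $\xi_1,\xi_2\in(0,1]$ and $\iota\ge1$. From any starting state, with probability at least $1-4e^{-\iota}$, for all $n$,
$$\Big|\sum_{t<n}(r_t-J^\pi)\Big|\le n\big(\xi_1+\xi_2\delta(\pi)\big)+\frac{18H\iota}{\xi_1}+\frac{30(\tau+H)\iota}{\xi_2}.$$

Apply part (b) to each run, conditionally on the past, with $\xi_1=\beta\lambda/2$, $\xi_2=\beta/M$ and $\iota=\log(4T^2)$. Since $M\ge8$, the last two terms total at most $40M\iota\beta^{-1}(H/\lambda+\tau)\le n(\lambda)\beta\lambda/2$. There are at most $T$ runs. Hence, on an event $\mathcal E$ of probability at least $1-1/T$, every executed prefix of every run satisfies
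$$\Big|\sum_t(r_t-J^\pi)\Big|\le n(\lambda)\,\beta\Big(\lambda+\frac{\delta(\pi)}M\Big).\tag{5}$$

**Lemma 3.** On $\mathcal E$, every completed epoch with $\delta(\theta)\le M\lambda$ has $\|\hat g-\nabla J(\theta)\|\le\lambda/(4\chi)$.

We may assume $\varepsilon_0\le1$, since otherwise Theorem 1 is trivial. Call an epoch *active* if $\lambda\ge\varepsilon_0/\ell$. The active epochs form an initial segment.

**Lemma 4.** On $\mathcal E$, the following hold.

1. Every active epoch has $\delta(\theta)\le M\lambda$.
2. If an active epoch halves $\lambda$, then $\delta(\theta)\le\varepsilon_0+\lambda$, where $\lambda$ is the value before halving.
3. At most $K$ active epochs are begun.

Theorem 1 follows by summing the regret over active epochs and using the safeguard afterwards.

## Appendix B: Proof of Lemma 1

The chain $P_\gamma^\pi$ is irreducible on $\mathcal S_0$, and $s$ and $s'$ have the same law. The equation for $g$ is the Poisson equation of the reversed chain. Its source $\mathbb E[u\mid s']$ has mean zero, so there is a unique solution of mean zero. For this solution $\|g\|_\infty\le\mathrm{sp}(g)$.

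Put $Z=g(s)+u(s,a)$ and $I=[\min g-1,\max g+1]$. Then $Z\in I$.

**Step 1: for every $t\in I$, some $x\in\mathcal S_0$ has $\mathbb E[\,|Z-t|\mid s'=x]\le1$.**

Given $s$, the variable $u$ has mean zero and lies in $[-1,1]$. By convexity,
$$\mathbb E[\,|Z-t|\mid s]\le\tfrac12|g(s)-t+1|+\tfrac12|g(s)-t-1|=\max\{|g(s)-t|,1\}.\tag{6}$$
Suppose the claim fails at $t$. Together with Jensen's inequality, this gives
$$\mathbb E[\,|Z-t|\mid s'=x]\ge\max\{|g(x)-t|,1\}\qquad\text{for all }x.\tag{7}$$
The left sides of (6) and (7) have the same expectation, and so do the right sides. Thus (7) is an equality for every $x$. Its left side exceeds $1$, so
$$\mathbb E[\,|Z-t|\mid s'=x]=|g(x)-t|>1\qquad\text{for all }x.\tag{8}$$

Every state is therefore either *high*, with $g>t+1$, or *low*, with $g<t-1$. Since $t\in I$, a maximizer of $g$ is high and a minimizer is low. By irreducibility, some transition from a high state to a low state $x$ has positive probability. On that transition $Z>t$, whereas $\mathbb E[Z\mid s'=x]=g(x)<t$. So Jensen's inequality is strict at $x$, which contradicts (8).

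Let $\nu_x$ be the law of $(s,a)$ given $s'=x$. It is proportional to $\nu^\pi_{\gamma,\rho}(\cdot)P_\gamma(x|\cdot)$.

**Step 2: the case $k=\mathrm{rank}(P)\le m$.**

Suppose $\mathrm{sp}(g)>2(k-1)$. Choose equally spaced points $t_0<\dots<t_k$ that include both endpoints of $I$. Their spacing $q$ exceeds $2$. Let $x_j$ be the state that Step 1 gives for $t_j$.

The laws $\nu_x$ span a space of dimension at most $k$. Hence $\sum_jc_j\nu_{x_j}=0$ for some coefficients $c_j$, not all zero. Let $\varphi$ be the piecewise linear function on $I$ with $\varphi(t_j)=\mathrm{sign}(c_j)$. It is $(2/q)$-Lipschitz, so $|\mathbb E_{\nu_{x_j}}\varphi(Z)-\varphi(t_j)|\le2/q$. Therefore
$$0=\sum_jc_j\,\mathbb E_{\nu_{x_j}}\varphi(Z)\ge(1-2/q)\sum_j|c_j|>0,$$
which is a contradiction.

**Step 3: the case $P_0\le P\le\kappa P_0$ with $k=\mathrm{rank}(P_0)$.**

Define probability vectors $\tilde\nu_x$ in the same way as $\nu_x$, keeping $\nu^\pi_{\gamma,\rho}$ but replacing $P$ by $P_0$ in (2). Then $\nu_x\le\kappa\tilde\nu_x$, and the $\tilde\nu_x$ span a space of dimension at most $k$.

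Choose among them a basis of maximal volume, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every $\tilde\nu_x$ has coefficients in $[-1,1]$ in this basis. Let $\bar\nu$ be $\kappa$ times the sum of the basis vectors. It dominates every $\nu_x$ and has mass at most $\kappa k$.

By Step 1, $\int(2-|Z-t|)_+\,d\bar\nu\ge1$ for each $t\in I$. Integrating over $t$ gives $\mathrm{sp}(g)+2\le4\kappa k\le2m$. ∎

## Appendix C: Proof of Theorem 3

**Part (a).** First let $\gamma<1$. Let $\mathcal T$ be the linear map $u\mapsto g$ of Lemma 1, with $g=0$ outside $\mathcal S_0$. Its norm is at most $2(m-1)$. A centered function stays centered when multiplied by a function of the state, so we may define
$$w_0=1,\qquad w_k=\mathcal T(w_{k-1}u).$$
For $\|u\|_\infty<1/(2m)$, the series $w=\sum_{k\ge0}w_k$ converges and satisfies $w=1+\mathcal T(wu)$. By the definition of $\mathcal T$, this means
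$$w(x)=\mathbb E\big[w(s)(1+u(s,a))\mid s'=x\big]\quad(x\in\mathcal S_0),\qquad\mathbb E[w(s)]=1.$$
So $w\cdot d^\pi_{\gamma,\rho}$ is a stationary vector of $P_\gamma^{\pi(1+u)}$ with total mass one. By uniqueness, it equals $d^{\pi(1+u)}_{\gamma,\rho}$.

Multiplying by $\pi(1+u)$ gives the expansion, with $y_k=w_k+uw_{k-1}$. Treating the $k$ occurrences of $u$ as separate arguments makes $y_k$ multilinear. Its norm is at most $(2m-1)(2m-2)^{k-1}\le(2m)^k$.

For $\gamma=1$, choose $\gamma_n\uparrow1$ along which the uniformly bounded maps $\mathcal T$ converge. The geometric bound on the terms lets us pass to the limit in the series.

**Part (b).** Apply part (a) at $\pi_\theta$. Set $F_k=\langle\nu^{\pi_\theta}_{\gamma,\rho}\,y_k,c\rangle$, which is a $k$-linear form of norm at most $(2m)^kF(\theta)$. The resulting power series is smooth near $u=0$, so $F$ is $C^2$.

For a unit vector $v$, let $u(t)=\pi_{\theta+tv}/\pi_\theta-1$ on the support and zero elsewhere. Then $\|u'(0)\|_\infty\le G$ and $\|u''(0)\|_\infty\le G^2+B$. The first two derivatives of $F(\theta+tv)$ at zero are $F_1(u')$ and $F_1(u'')+2F_2(u',u')$. They are bounded in absolute value by $2mGF(\theta)$ and by $(2m(G^2+B)+8m^2G^2)F(\theta)\le LF(\theta)$. ∎

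## Appendix D: Proof of Lemma 2

**Part (a).** Since $\sum_{k\ge1}4^{-k}=1/3$, Theorem 3(a) gives
$$\tfrac23\nu^{\pi_\theta}_{\gamma,\rho}\le\nu^\pi_{\gamma,\rho}\le\tfrac43\nu^{\pi_\theta}_{\gamma,\rho}$$
for every $\gamma$ and $\rho$. With (1), this proves the bound on the gap.

Take $\gamma=1-1/\tau$ and $U=(1-\gamma)(I-\gamma P^\pi)^{-1}$. The rows of $U$ are the distributions $d^\pi_{\gamma,s}$. By Assumption 1(b) and the lower bound above, any two rows share mass at least $1/3$. Thus $\mathrm{sp}(Uf)\le\frac23\mathrm{sp}(f)$ for all $f$, and $U$ has a unique stationary distribution. The same is then true of $P^\pi$.

The Poisson equation $V^\pi=r^\pi-J^\pi+P^\pi V^\pi$ therefore has a solution. It can be rewritten as $V^\pi=UV^\pi+(\tau-1)U(r^\pi-J^\pi)$. Taking spans gives $\mathrm{sp}(V^\pi)\le3\tau$.

**Part (b).** Let $\mathsf P$ be the kernel of the state-action chain $x_t=(s_t,a_t)$ under $\pi$. Put $Q=r-J^\pi+PV^\pi$ and $Q^*=r-J^*+Ph^*$. Since $h^*(s)=\max_aQ^*(s,a)$,
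$$Q=r-J^\pi+\mathsf PQ,\qquad Q^*\ge r-J^*+\mathsf PQ^*.$$
Let $f_1$ and $f_2$ be $-Q^*$ and $Q-Q^*$, each shifted to have minimum zero. Then
$$f_1\le1+\mathsf Pf_1,\quad\max f_1\le2H,\qquad f_2\le\delta(\pi)+\mathsf Pf_2,\quad\max f_2\le3\tau+H.$$
Write $Y_n^f=\sum_{t<n}(f(x_{t+1})-\mathsf Pf(x_t))$. Telescoping gives
$$\sum_{t<n}(r_t-J^\pi)=Q(x_0)-Q(x_n)+Y_n^{f_2}-Y_n^{f_1}.$$
Apply Lemma 5 to $f_1$ with $\xi_1$ and to $f_2$ with $\xi_2$. Adding the two bounds and $\mathrm{sp}(Q)\le3\tau+1$ proves the claim. ∎

## Appendix E: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $f(x)$ be the average reward of $\pi_\theta(1+x\,\partial_i\log\pi_\theta)$. Then $f'(0)=\partial_iJ(\theta)$. By (1) and Theorem 3(a), for $k\ge1$ the $k$th Taylor coefficient of $f$ is at most $(2mG)^k\delta(\theta)$ in absolute value.

On $|x|\le1/(8mG)$, the function $f$ therefore differs from its Taylor polynomial of degree $2p$ by at most
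$$\tfrac13\,16^{-p}M\lambda\le\tfrac13\beta\lambda.$$
Here we used $16^p\ge4^pp^2\ge c_0Mp^2$. By (5) and Lemma 2(a), each $\hat J_{i,j}$ has sampling error at most $\frac73\beta\lambda$.

Formula (3) is exact on the Taylor polynomial, and its weights have absolute sum at most $16mGp^2$. Hence
$$|\hat g_i-\partial_iJ(\theta)|\le48mGp^2\beta\lambda=\frac{\lambda}{4\sqrt d\,\chi}.$$
Summing the squares over $i$ proves the lemma. ∎

**Proof of Lemma 4.** Consider the potential $\Phi=\delta(\theta)/\lambda+R(\theta)\ge0$. Initially $\Phi\le2$. We show by induction that $\Phi\le M$ at the start of each active epoch, which implies claim 1. When $R\equiv0$, we also show that $J(\theta)\ge J(\theta_0)$. The induction hypothesis allows us to use Lemma 3.

*Gradient steps.* Let $v=e/\|e\|$. Lemma 3 gives
$$\langle\nabla_\theta\Phi,v\rangle\le-\frac1\lambda\Big(\|e\|-\frac\lambda{4\chi}\Big)\le-\frac1{2\chi}.$$
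By (4) and Grönwall's inequality, the gap along the step is at most $e^{\eta\sqrt L}\delta(\theta)\le2M\lambda$. So $\|\nabla_\theta^2\Phi\|\le2LM+L\le3LM$ on the segment. The change in $\Phi$ is at most
$$-\frac\eta{2\chi}+\frac32LM\eta^2=-\frac1{24\chi^2LM}.$$
If $R\equiv0$, this also shows that $J$ increases.

*Halvings.* Here Lemma 3 gives $\|\nabla J-\lambda\nabla R\|\le\lambda/\chi$. Assumption 3 then yields claim 2. Halving raises $\Phi$ by $\delta(\theta)/\lambda\le1+\varepsilon_0/\lambda$.

A completed epoch lasts at least $\lambda^{-2}$ steps, so there are at most $\ell/2+1\le\ell$ halvings. The sum of $\varepsilon_0/\lambda$ over active values of $\lambda$ is at most $2\ell$. The initial potential and all its increases therefore total at most $2+3\ell\le M$. This closes the induction.

Since $\Phi\ge0$, at most $24\chi^2LM^2$ gradient steps precede any active epoch. The number of active epochs is thus at most $24\chi^2LM^2+\ell+1\le K$. ∎

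## Appendix F: Proofs of Theorem 1 and Its Corollaries

### F.1 Proof of Theorem 1

We work on $\mathcal E$. Its complement contributes at most $1$ to the expected regret.

**Step 1: active epochs.** Let $D_0=(2pd+1)n_0$. An epoch at scale $\lambda$ has scheduled length $N_\lambda=(2pd+1)n(\lambda)$, and
$$D_0H/\lambda^2\le N_\lambda\le2D_0(H/\lambda^2+\tau/\lambda).$$
Consequently $N_\lambda\lambda\le2\sqrt{D_0HN_\lambda}+2D_0\tau$.

Each epoch is at most four times as long as the preceding one. So if more than one epoch is begun, the scheduled lengths total at most $5T$. If only one is begun, then $N_1\le2D_0(H+\tau)$. In both cases, Lemma 4 and Cauchy–Schwarz give
$$\sum_{\text{active epochs}}N_\lambda\lambda\le\Sigma.\tag{9}$$
By (5) and Lemmas 2 and 4, each prefix of a run in an active epoch has regret at most $n(\lambda)\lambda(\frac43M+\frac73\beta)\le2Mn(\lambda)\lambda$. The cumulative regret therefore stays at most $2M\Sigma$ throughout the active epochs.

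**Step 2: the incumbent.** In every completed epoch, (5) gives $\hat J_0-\lambda\le J^*-(1-1/M)\delta(\theta)$. The initial pair $(\theta_0,0)$ obeys the same inequality. Hence, at all times,
$$0\le(1-1/M)\,\delta(\underline\theta)\le J^*-\underline J.\tag{10}$$
In particular, the sum monitored by the safeguard is at most the regret. By Step 1, the safeguard does not fire during active epochs.

When an active epoch halves $\lambda$, Lemma 4 and (5) give $\hat J_0-\lambda\ge J^*-\varepsilon_0-3\lambda$. Since $\underline J$ never decreases,
$$J^*-\underline J_t\le\begin{cases}\varepsilon_0+6\lambda&\text{in an active epoch at scale }\lambda,\\(1+6/\ell)\varepsilon_0&\text{after the active epochs.}\end{cases}\tag{11}$$
The first line is trivial for $\lambda=1$. The second uses the fact that the last active scale is less than $2\varepsilon_0/\ell$.

**Step 3: total regret.** Let $t_1$ be the number of steps played before the safeguard takes over, with $t_1=T$ if it never does. By (9), (11) and the stopping rule,
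$$\sum_{t<t_1}(J^*-r_t)=\sum_{t<t_1}(J^*-\underline J_t)+\sum_{t<t_1}(\underline J_t-r_t)\le(1+6/\ell)\varepsilon_0t_1+6\Sigma+2M\Sigma+1.$$
If $t_1<T$, then (10) and (11) give $\delta(\underline\theta)\le(1+8/\ell)\varepsilon_0$. The event $\mathcal E$ is determined by the history up to $t_1$. Given that history, the Poisson equation bounds the remaining expected regret by $(T-t_1)\delta(\underline\theta)+3\tau$. Altogether,
$$\mathbb E[\mathrm{Reg}_T]\le(1+8/\ell)\varepsilon_0T+\mathcal O(M\Sigma).$$

Since $m^2G^2\le L$, we have $D=\tilde{\mathcal O}(\Gamma^2)$. The term $DH$ in $\Sigma$ can be dropped. Indeed, $DH\le\sqrt{DHT}$ if $T\ge DH$, and otherwise $\mathrm{Reg}_T\le T\le\sqrt{DHT}$.

It remains to bound the gap of the final incumbent. If the last step falls in an active epoch, then (9) gives $T\lambda\le\Sigma$. In either case of (11), inequality (10) therefore yields $\delta(\underline\theta)\le(1+8/\ell)\varepsilon_0+7\Sigma/T$. The term $DH/T$ is dropped in the same way, using $\delta\le1$. ∎

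### F.2 Proof of Corollary 1

Let $\hat\tau=\sqrt T/\Gamma$. If $\hat\tau<2\tau$, then $T<4\Gamma^2\tau^2$. If $\hat\tau<2H$, then $T<2\Gamma H\sqrt T$. In both cases the claim is trivial.

Otherwise put $\lambda_\circ=2H/\hat\tau\le1$ and $\lambda_+=\max\{\lambda,\lambda_\circ\}$. Then
$$\hat\tau/\lambda\ge H/\lambda_+^2+\tau/\lambda_+.$$
So (5) holds with $\lambda_+$ replacing $\lambda$ in the factor $\lambda+\delta(\pi)/M$.

Now call an epoch active if $\lambda\ge\max\{\varepsilon_0/\ell,\lambda_\circ\}$. In such epochs $\lambda_+=\lambda$, so every statement about active epochs is unchanged. The budget is computed from the inputs $(1,\hat\tau)$, which gives $\Sigma=\tilde{\mathcal O}(\Gamma\sqrt T)$.

After the active epochs, the right side of (10) gains $\lambda_\circ$ and the second line of (11) gains $6\lambda_\circ$. Step 3 therefore incurs an extra $\mathcal O(\lambda_\circ T)=\mathcal O(\Gamma H\sqrt T)$. ∎

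### F.3 Proof of Corollary 2

Restarting with probability $1-\gamma$ after each step simulates $P_\gamma$, whose average reward is $J_\gamma$. Two copies of this chain coalesce at the first common restart. So Assumption 1(b) holds with $\tau=2/(1-\gamma)$. Assumption 1(a) holds with the optimal discounted value $V_\gamma^*$ as the bias and $(1-\gamma)\rho^\top V_\gamma^*$ as the gain.

For (a), use $\mathrm{sp}(V^*_\gamma)\le1/(1-\gamma)$ in the incumbent bound of Theorem 1.

For (b), Lemma 2 of Wei et al. (2020) states that $\mathrm{sp}(V_\gamma^*)\le2H$ and $|(1-\gamma)V^*_\gamma(s)-J^*|\le(1-\gamma)H$ for all $s$. Apply Theorem 1 with span bound $2H$. Above the approximation term, the regret is at most
$$(1-\gamma)HT+\tilde{\mathcal O}\Big(\Gamma\sqrt{HT}+\frac{\Gamma^2}{1-\gamma}\Big)=\tilde{\mathcal O}(\Gamma\sqrt{HT}).\qquad∎$$

## Appendix G: Proof of Theorem 2

### G.1 Proof of Theorem 2(a)

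We combine a bandit testing argument (Auer et al., 2002) and a slowly changing reward (Jaksch et al., 2010) with random walks that amplify small changes of the policy.

**Construction.** Put $N=2^d$, $k=dN$ and $\epsilon=\sqrt{NH/(64T)}$. The condition on $T$ gives $2dk\epsilon\le1/4$. The hidden parameter is $v\in\{\pm1\}^d$.

A state is a tuple $(z,j,x,b)$ with $z\in\{\pm1\}^d$, $j\in\{1,\dots,d\}$, an integer $|x|<k$, and $b\in\{0,1\}$. The reward is $b$. The initial state is fixed and has $b=0$. An action $a\in\{\pm1\}$ triggers the following two updates, in order.

1. With probability $2/H$, the bit $b$ is redrawn from $\mathrm{Bernoulli}(\frac12+\epsilon\mathbf 1\{z=v\})$.
2. The position moves to $x+a$. If it reaches $\pm k$, then $z_j$ is set to that sign, $x$ is reset to $0$, and $j$ advances cyclically.

There are at most $4d^2N^2$ states, which bounds the rank. The policy class is $\pi_\theta(a|s)\propto e^{a\theta_j}$, with $\theta_0=0$. It satisfies Assumption 2 with $G=2$ and $B=1$.

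**Span.** Let $q(s)$ be the smallest total number of steps with $z\ne v$ over all action sequences from $s$. Always playing $a=v_j$ shows that $q\le2dk$. Substitution shows that $J^*=\frac12+\epsilon$ and $h^*=\frac H2b-\epsilon q$ solve the optimality equation. Hence $\mathrm{sp}(h^*)\le H$.

**Mixing.** A walk with nonnegative drift makes $(x_t+k)^2-t$ a submartingale until it exits. By symmetry, every walk therefore has expected duration at most $4k^2$.

Let $\zeta$ be the time needed to finish the current sweep over $j$, complete one more sweep, and then redraw $b$. We have $\mathbb E\zeta\le8dk^2+H/2\le\tau/4$, and the law of $s_\zeta$ does not depend on the starting state.

For $f:\mathcal S\to[0,1]$ and $\gamma=1-1/\tau$, put $\bar f(s)=\langle d^{\pi_\theta}_{\gamma,s},f\rangle$. The strong Markov property gives $|\bar f(s)-\mathbb E\bar f(s_\zeta)|\le\mathbb E[1-\gamma^\zeta]\le1/4$. This proves Assumption 1(b).

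**Gradient domination.** By the gambler's ruin formula, a walk from $0$ sets $z_j=v_j$ with probability $\sigma_j=(1+e^{-2kv_j\theta_j})^{-1}$. During a walk, $z$ is determined by earlier walks and is independent of the duration of the current one. The long-run frequency of $z=v$ is thus $F=\prod_j\sigma_j$, and $J(\theta)=\frac12+\epsilon F$.

If $J(\theta)\ge J(0)$, then $F\ge1/N$, and
$$\|\nabla J\|\ge\frac{\|\nabla J\|_1}{\sqrt d}=\frac{2k\epsilon F}{\sqrt d}\sum_j(1-\sigma_j)\ge\epsilon(1-F)=\delta(\theta).$$
So Assumption 3 holds with $R\equiv0$, $\chi=1$ and $\varepsilon_0=0$.

**Regret.** Let $T_v$ count the times $t<T$ with $z_t=v$. Summing the identity
$$\tfrac H2\,\mathbb E_v[b_{t+1}-b_t]=\mathbb E_v\big[\tfrac12+\epsilon\mathbf 1\{z_t=v\}-b_t\big]$$
and using $b_0=0$ gives $\mathbb E_v[\mathrm{Reg}_T]\ge\epsilon(T-\mathbb E_vT_v)$.

Let $\mathbb P_0$ be the law of the interaction when $\epsilon=0$. Only redraws at $z=v$ distinguish it from $\mathbb P_v$, and each contributes at most $4\epsilon^2$ to the divergence. Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le(8\epsilon^2/H)\,\mathbb E_0T_v$. By Pinsker's and Jensen's inequalities,
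$$\frac1N\sum_v\mathbb E_vT_v\le\frac TN+2T\epsilon\sqrt{\frac T{NH}}\le\frac T2.$$
Some $v$ therefore has regret at least $\epsilon T/2=\sqrt{NHT}/16$. ∎

### G.2 Proof of Theorem 2(b)

There are two states, $0$ and $1$, and the reward equals the state. The process starts at $0$, and state $1$ is absorbing. There are $\lceil\tau\rceil$ actions. One hidden action leaves state $0$ with probability one, and every other action leaves it with probability $2/\tau$. Let $\pi_\theta$ be uniform for all $\theta$.

Here $J(\theta)=J^*=1$ and $h^*(s)=s$. The distance in Assumption 1(b) is at most $\tau^{-1}\sum_t(1-2/\tau)^t=1/2$. So all the assumptions hold.

Choose the hidden action uniformly at random. Any learner leaves state $0$ within $t$ transitions with probability at most $t/\tau+2t/\tau$. At each time $t\le\tau/6$, it thus incurs expected regret at least $1/2$. Summing over these times proves the claim. ∎

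## Appendix H: Auxiliary Lemmas

**Lemma 5.** Let $x_t$ be a Markov chain with kernel $\mathsf P$. Suppose $0\le f\le b$ and $f\le c+\mathsf Pf$, where $b>0$ and $c\ge0$ are constants. For $\xi\in(0,1]$ and $\iota\ge1$, with probability at least $1-2e^{-\iota}$, for all $n$,
$$|Y_n^f|\le\xi cn+9b\iota/\xi,\qquad\text{where }Y_n^f=\sum_{t<n}\big(f(x_{t+1})-\mathsf Pf(x_t)\big).$$

*Proof.* Take $y=\pm\xi/(8b)$. The function $\varphi(z)=yz-4y^2z^2$ is $2|y|$-Lipschitz on $[0,b]$. Define
$$X_t=\varphi(f(x_{t+1}))-\mathsf P(\varphi\circ f)(x_t),\qquad v_t=\mathsf P(f^2)(x_t)-(\mathsf Pf(x_t))^2.$$
Then $|X_t|\le1$, and $X_t$ has conditional mean zero and conditional variance at most $4y^2v_t$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\sum_{t<n}(X_t-4y^2v_t)$ is a supermartingale.

The hypothesis gives $f^2-(\mathsf Pf)^2\le2bc$, so $v_t\le\mathsf P(f^2)(x_t)-f(x_t)^2+2bc$. After this substitution the squares telescope:
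$$\sum_{t<n}(X_t-4y^2v_t)\ge yY_n^f-4y^2b^2-8y^2bcn.$$
By Ville's inequality, the left side stays at most $\iota$ for all $n$ with probability at least $1-e^{-\iota}$. Use $4y^2b^2\le1/16$, divide by $|y|$, and take both signs of $y$. ∎

The last lemma adapts the log-barrier argument of Agarwal et al. (2021). Partition $\mathcal S$ into cells and fix base policies $\pi_1,\dots,\pi_k$. For $s$ in cell $c$, let
$$\pi_\theta(\cdot|s)=\sum_i\omega_{c,i}\,\pi_i(\cdot|s),\qquad\omega_c=\mathrm{softmax}(\theta_c).$$
The dimension $d$ is $k$ times the number of cells. Write $d^\theta$ and $A^\theta$ for the stationary distribution and the advantage function of $\pi_\theta$, and put
$$b_{c,i}=\sum_{s\in c}d^\theta(s)\sum_a\pi_i(a|s)A^\theta(s,a).$$

**Lemma 6.** Let Assumption 1 hold. Suppose that, for all $\theta$, an optimal policy $\pi^*$ satisfies $d^{\pi^*}_{1,\rho}\le Cd^\theta$. Suppose also that the class is closed under policy improvement up to $\varepsilon_{\rm cl}$, in the sense that
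$$\sum_sd^\theta(s)\max_aA^\theta(s,a)\le\sum_c\max_ib_{c,i}+\varepsilon_{\rm cl}.$$
Then Assumptions 2 and 3 hold with $G=\sqrt2$, $B=1$, $\theta_0=0$, $\chi=Cd$, $\varepsilon_0=C\varepsilon_{\rm cl}$ and
$$R(\theta)=\frac1{Cd}\sum_{c,i}\log\frac1{k\,\omega_{c,i}}.$$

*Proof.* The score is a difference of two probability vectors, and its derivative is the difference of their covariance matrices. This gives the values of $G$ and $B$. We have $R\ge0$ by Jensen's inequality, $R(0)=0$, and $\|\nabla^2R\|\le k/(Cd)\le1$.

The policy gradient theorem gives $\partial_{c,i}J=\omega_{c,i}b_{c,i}$, while $\partial_{c,i}R=(k\omega_{c,i}-1)/(Cd)$. If $\|\nabla J-\lambda\nabla R\|\le\lambda/(Cd)$, it follows that $b_{c,i}\le\lambda k/(Cd)$ for all $c,i$. Hence $\sum_c\max_ib_{c,i}\le\lambda/C$. Since $\max_aA^\theta(s,a)\ge0$, the performance difference identity yields
$$\delta(\theta)=\langle\nu^{\pi^*}_{1,\rho},A^\theta\rangle\le C\sum_sd^\theta(s)\max_aA^\theta(s,a)\le C\varepsilon_{\rm cl}+\lambda.\qquad∎$$
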